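# Online PCA Denoises Low-Rank Signals in Gaussian Noise at the Offline Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the online PCA model of Boutsidis, Garber, Karnin and Liberty, each vector $x_t\in\mathbb R^d$ receives irrevocable coordinates $y_t$ when it arrives. One isometry $\Phi$, chosen at the end, maps all the coordinates back. The model was motivated by denoising, and we determine how well it can denoise.

Suppose $x_t=s_t+\nu_t$, where $s_1,\dots,s_n$ are arbitrary vectors in an unknown $k$-dimensional subspace and the $\nu_t$ are independent standard Gaussian vectors. Given $n$ and $k$, our algorithm outputs $y_t\in\mathbb R^k$ such that, with high probability,

$$\min_\Phi\sum_t\|s_t-\Phi y_t\|^2=O\big(k(n+\sqrt{nd})\big).$$

For $k\le n/100$, no offline algorithm has a better worst-case rate. For fixed $k$ and $d=o(n)$, a variant attains $(1+o(1))kn$, which is optimal even when the subspace is known. Another variant stores only $O(dk)$ real numbers and loses a factor $O(\log^4n)$. The freedom to choose $\Phi$ afterwards is essential: estimating $s_t$ itself online costs $\Omega(nd)$ in the worst case, already for $k=1$.

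## 1 Introduction

Principal Component Analysis is often applied to data that is believed to be a low-rank signal plus noise. What the user wants from it is the geometry of the signal. The basic model is

$$X=S+N\in\mathbb R^{d\times n},\qquad \operatorname{rank}S\le k,\qquad N_{ij}\ \text{independent}\ \mathcal N(0,1). \tag{1}$$

We write $x_t,s_t,\nu_t$ for the columns of these matrices, and $\mathcal O_{d,k}$ for the set of $d\times k$ matrices with orthonormal columns. The error of an embedding $Y=[y_1,\dots,y_n]\in\mathbb R^{k\times n}$ is

$$\mathrm{ERR}=\min_{\Phi\in\mathcal O_{d,k}}\|S-\Phi Y\|_F^2 .$$

Throughout, $n\ge2$ and $k\le\min(n,d)$. Algorithms know $n$, $k$ and the noise variance, which is scaled to $1$. The matrix $S$ is fixed but otherwise arbitrary. We assume no spectral gap, no bound on its norm and nothing about the order of its columns.

The raw data is at squared distance about $nd$ from the signal. Projecting on the true subspace reduces this to about $kn$. An algorithm that must find the subspace also pays order $k\sqrt{nd}$, because components with energy well below $\sqrt{nd}$ are hidden in the noise. This is the scale of the phase transition in spiked covariance models [5]. Peterfreund and Gavish [6] study its consequences for offline embeddings.

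### 1.1 Online denoising

Boutsidis, Garber, Karnin and Liberty [1] require $y_t$ to be output before $x_{t+1}$ is seen, so that it can be passed to a rotation-invariant online algorithm. They name denoising as the main reason for such preprocessing. They also insist on an isometry because a general linear decoder can conceal noise left in $Y$. Their theorems, however, compare $Y$ with the noisy input. We ask whether irrevocable coordinates can recover the signal as well as offline coordinates can. Three lines of work come close to this question.

#### 1.1.1 Approximating the input

Let $\mathrm{OPT}_k$ be the squared Frobenius error of the best rank-$k$ approximation of $X$. The bound in [1] is $\mathrm{OPT}_k+\varepsilon\|X\|_F^2$, with $k\cdot\mathrm{poly}(1/\varepsilon)$ coordinates. Bhaskara et al. [3] and Braverman et al. [4] obtain $(1+\varepsilon)\mathrm{OPT}_k$. Their dimension has further factors that are polylogarithmic in $n$ and in a condition number. In model (1) with $k\ll\min(n,d)$, the slack $\varepsilon\,\mathrm{OPT}_k$ is about $\varepsilon nd$, a fixed fraction of all the noise.

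Karnin and Liberty [2] bound the squared spectral error in terms of $\sigma_{k+1}^2(X)+\varepsilon\sigma_1^2(X)$, using $O(k/\varepsilon)$ coordinates and a linear decoder. For this bound to reach the noise level, the dimension must grow with the strength of the signal. That level, about $n+d$, is still far above $n+\sqrt{nd}$ when $d\gg n$.

#### 1.1.2 Filtering

One could instead output an estimate $\hat s_t\in\mathbb R^d$ at time $t$. Any algorithm that commits to its decoder as it goes does so implicitly. Theorem 12 shows that in the worst case such an estimate is hardly better than $x_t$ itself. When the signal keeps growing, a small error in its direction is repeatedly magnified. To reach the offline rate, an algorithm must keep revising the meaning of its coordinates while staying consistent with its earlier outputs.

#### 1.1.3 Streaming and out-of-sample extension

Streaming PCA returns a subspace after one pass, under either stochastic [8] or adversarial [7, 20] order. Regret minimization [9] allows a new subspace in every round. Neither asks for consistent coordinates.

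Out-of-sample methods [10, 11] place a new point in an existing embedding. Applying them repeatedly is a natural online algorithm, although Fiori et al. [12] report that the error of repeated least-squares extension accumulates in experiments. Our basic step is the extension rule of Trosset and Priebe [10]. We show that it preserves an exact matrix identity, which lets us control any number of repetitions.

### 1.2 Our contributions

Our main result (Theorem 1) is a deterministic online algorithm with exactly $k$ coordinates that achieves, in model (1) and with high probability,

$$\mathrm{ERR}=O\big(k(n+\sqrt{nd})\big).$$

There are no logarithmic factors and no dependence on the size of the signal. For $k\le n/100$ this matches a lower bound for offline algorithms. We know of no earlier online algorithm that attains this rate. The algorithm uses only inner products, so it also applies to noisy similarity matrices and to random graphs whose vertices arrive in any fixed order.

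The constant in Theorem 1 is large, and the algorithm stores its whole input. Section 4 addresses these two points with two separate variants.

I) For fixed $k$ and $d=o(n)$, we obtain $\mathrm{ERR}\le(1+o(1))kn$ with probability $1-o(1)$, uniformly in $S$ (Theorem 10). In this regime neither irrevocability nor ignorance of the subspace changes the leading term of the minimax error.

II) With memory for $O(dk)$ real numbers, we lose a factor $O(\log^4n)$ (Theorem 11). This variant also works without a noise model. For any fixed $X$, given $w\ge\sigma_{k+1}^2(X)$, it achieves reconstruction error $\mathrm{OPT}_k+O(kw\log^4n)$ in the sense of [1], with high probability and with exactly $k$ coordinates.

The main new tool is a conservation law for the noise held by the algorithm (Lemma 7). It bounds the total effect of noise on all decisions by the noise that enters with each new point. The size of the signal does not appear in it.

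## 2 Online denoising algorithm

We work in a more general *similarity model*. A symmetric $n\times n$ matrix

$$G=Z^TZ+W,\qquad Z\in\mathbb R^{k\times n},\qquad\|W\|\le w, \tag{2}$$

is revealed gradually: at time $t$ we see its leading $t\times t$ block. Here $\|\cdot\|$ is the spectral norm and $w>0$ is known. The goal is to minimize

$$D=\min_{O\in\mathcal O_{k,k}}\|Z-OY\|_F^2.$$

To reduce (1) to (2), fix $V\in\mathcal O_{d,k}$ whose range contains the signal, and let $\bar N=(I-VV^T)N$. Set

$$G=X^TX-(d-k)I,\quad Z=V^TX,\quad W=\bar N^T\bar N-(d-k)I,\quad w=9(n+\sqrt{nd}). \tag{3}$$

The algorithm needs only $G$ and $w$. Choosing $\Phi=VO$ shows that

$$\sqrt{\mathrm{ERR}}\le\sqrt D+\|V^TN\|_F. \tag{4}$$

We add $k$ *dummy indices* to $1,\dots,n$. On them $Z$ is zero and $G=W=wI_k$, with no cross terms, so (2) still holds. Let $e_t$ be the basis vector of index $t$. Let $I_t$ be the coordinate projection on the dummy indices and $1,\dots,t$.

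The state consists of $T\in\mathbb R^{(k+n)\times k}$ and a positive definite $H\in\mathbb R^{k\times k}$. We always write

$$P=TH^{-1}T^T .$$

This matrix records which combinations of data points are represented in the state.

**Procedure Insert$(\xi)$**, for $\xi\in\mathbb R^{k+n}$

1. Let $b=T^TG\xi$ and $g=\xi^TG\xi$.
2. Find $y\in\mathbb R^k$ and $\tau\le2\lambda_{\min}(H)$ such that $(H-\frac\tau2I)y=b$ and $\|y\|^2+\tau=g$.
3. Set $T\leftarrow T+\xi y^T$ and $H\leftarrow H+yy^T$. Return $y$.

Step 2 always has a solution. The function $\tau\mapsto\tau+\|(H-\frac\tau2I)^{-1}b\|^2$ increases continuously from $-\infty$ on $\tau<2\lambda_{\min}(H)$. If it never reaches $g$, then $b$ is orthogonal to the bottom eigenspace of $H$. In that case take $\tau=2\lambda_{\min}(H)$ and add a suitable multiple of a bottom eigenvector to the limiting $y$.

**Algorithm 1** Online denoising

1. Set $H=wI_k$. Let $T$ equal $\sqrt wI_k$ on the dummy indices and zero elsewhere.
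2. For $t=1,\dots,n$:
   - **Output** $y_t=\mathrm{Insert}(e_t)$.
   - While $\lambda_{\max}(BGB)\ge7w$, where $B=(I_t-P)^{1/2}$, take a top unit eigenvector $\alpha$ of $BGB$ and call $\mathrm{Insert}(B\alpha)$.

We call the insertion of $e_t$ an *arrival* and any other insertion a *replay*. A replay feeds back a combination of old points whose signal was missed. It changes the state and produces no output. The loop is modeled on the residual test of [1].

**Theorem 1.** *In model (1), run Algorithm 1 with $G$ and $w$ as in (3). For every $S$ of rank at most $k$, with probability at least $1-5e^{-n}$,*

$$\mathrm{ERR}\le C\,k(n+\sqrt{nd}),$$

*where $C$ is an absolute constant.*

This follows from a deterministic statement. Let $P_t$ be the value of $P$ at the end of round $t$, and define the *noise inflow*

$$\mathcal I=\sum_{t=1}^n\big(2\,e_t^TWP_{t-1}We_t+W_{tt}^2\big). \tag{5}$$

**Theorem 2.** *Under (2), Algorithm 1 terminates, keeps $0\preceq P_t\preceq I_t$, and achieves $D\le4000\,kw+2\mathcal I/w$.*

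Each insertion discards one vector $r$. Lemma 4 bounds $D$ by $kw$ plus the discarded signal $\sum\|Zr\|^2$. Lemma 6 charges the replays to the arrivals, and Lemma 8 bounds the signal discarded by the arrivals. Together they prove Theorem 2. The inflow is small for independent noise because $P_{t-1}$ has rank $k$ and is determined before point $t$ arrives. Lemma 9 makes this precise and, with (4), proves Theorem 1.

Theorem 2 applies beyond Gaussian noise. Fix $Z$, and let the entries of $W$ on and above the diagonal be independent, with second moments at most $w^2/n$ and with mean zero off the diagonal. Conditioning on the past gives $\mathbb E[\mathcal I\,\mathbf 1_{\|W\|\le w}]\le3kw^2$. Hence $\mathbb E[D\,\mathbf 1_{\|W\|\le w}]=O(kw)$. For example, let $G$ be the adjacency matrix of a random graph with edge probabilities $\langle z_s,z_t\rangle\le p$, where $\|z_t\|^2\le p$ and $np\ge\log n$. Then $\|W\|=O(\sqrt{np})$ with probability at least $1-1/n$ [18], so one may take $w=O(\sqrt{np})$.

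## 3 Proofs of main lemmas

Consider one insertion. Plain symbols denote the state before it, and the subscript $+$ denotes the state after it. Define

$$c=\sqrt{1+y^TH^{-1}y},\qquad v=H^{-1}y/c,\qquad r=\xi/c-Tv,\qquad\delta=Zr .$$

We call $r$ the *residual*. Also put

$$M=ZTH^{-1/2},\qquad K=MM^T=ZPZ^T,\qquad\hat W=H^{-1/2}T^TWTH^{-1/2}.$$

The insertion is *admissible* if $P+\xi\xi^T\preceq I$.

**Observation 3.** *The identity $T^TGT=H^2$ always holds, and so $M^TM=H-\hat W$. Moreover,*

$$H_+^{-1}=H^{-1}-vv^T,\qquad T_+H_+^{-1}=TH^{-1}+rv^T,\qquad P_++rr^T=P+\xi\xi^T, \tag{6}$$

$$H^{-1}T^TGr=-\tfrac\tau2v,\qquad r^TGr=\tau. \tag{7}$$

*Proof.* The identity holds initially. Since $b=Hy-\frac\tau2y$ and $g-\tau=\|y\|^2$,

$$T_+^TGT_+=H^2+by^T+yb^T+gyy^T=(H+yy^T)^2.$$

Equations (6) are the usual recursive least-squares identities (compare [13]). The first is the Sherman–Morrison formula. The second follows from it and from $H_+^{-1}y=v/c$. For the third, multiply the second by $T_+^T$ and use $Tv=\xi/c-r$ and $v^Ty=c-1/c$.

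Finally, $T^TGr=(b-Hy)/c=-\tau y/(2c)$, and $c^2r^TGr=g-2b^TH^{-1}y+\|y\|^2=c^2\tau$. ∎

Taking traces in the first identity of (6) gives, over all insertions,

$$\sum\|v\|^2\le k/w. \tag{8}$$

We regard the initial state as the result of $k$ further insertions. Their vectors $\xi$ are the dummy basis vectors, their vectors $y$ are the columns of $\sqrt wI_k$, and their residuals are zero. With $i$ ranging over all insertions,

$$T=\sum_i\xi_iy_i^T,\qquad H=\sum_iy_iy_i^T,\qquad\sum_i\xi_i\xi_i^T=P+\sum_ir_ir_i^T. \tag{9}$$

**Lemma 4** (Error decomposition). *For any matrix $A$ and isometry $\Phi$ of compatible sizes,*

$$\sum_i\|A\xi_i-\Phi y_i\|^2=\sum_i\|Ar_i\|^2+\|ATH^{-1/2}-\Phi H^{1/2}\|_F^2. \tag{10}$$

*If $P\preceq I$, some orthogonal $O$ satisfies $\|M-OH^{1/2}\|_F^2\le kw^2/\lambda_{\min}(H)$. In particular, if the final state has $P\preceq I$, then $D\le\sum_i\|\delta_i\|^2+kw$.*

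*Proof.* By (9), both sides of (10) equal $\sum_i\|A\xi_i\|^2-2\operatorname{Tr}(\Phi^TAT)+\operatorname{Tr}H$.

Write the polar decomposition $M=O(H-\hat W)^{1/2}$. Let $(a_i,u_i)$ and $(h_j,u'_j)$ be the eigenpairs of $H-\hat W$ and of $H$. Then

$$\|M-OH^{1/2}\|_F^2=\sum_{i,j}(\sqrt{a_i}-\sqrt{h_j})^2\langle u_i,u'_j\rangle^2\le\sum_{i,j}\frac{(a_i-h_j)^2}{\lambda_{\min}(H)}\langle u_i,u'_j\rangle^2=\frac{\|\hat W\|_F^2}{\lambda_{\min}(H)}.$$

If $P\preceq I$ then $\|\hat W\|\le w$. For the last claim take $A=Z$. The arrivals are among the insertions, and $H\succeq wI$. ∎

**Lemma 5** (Each residual is small). *An admissible insertion has $\|r\|\le1$, $-w\le\tau\le2w$ and $\|\delta\|^2\le3w$.*

*Proof.* By (6), $rr^T\preceq I$. By (7), $\tau=\|\delta\|^2+r^TWr$. It therefore suffices to show that $s=\tau/2$ is at most $w$.

Assume $s>0$, and let $Q=[TH^{-1/2},\xi]$. This matrix has $k+1$ columns and norm at most $1$. The quadratic form of $Q^TGQ-sI$ at $(u,a)\in\mathbb R^k\times\mathbb R$ equals

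$$(u+aH^{-1/2}y)^T(H-sI)(u+aH^{-1/2}y)+sc^2a^2\ \ge\ 0.$$

The matrix $ZQ$ has only $k$ rows, so it has a unit null vector. At that vector the form of $Q^TGQ$ equals that of $Q^TWQ$, which is at most $w$. Hence $s\le w$. ∎

Let $F$ be the sum of $\|\delta\|^2$ over the arrivals of Algorithm 1.

**Lemma 6** (Replays). *Algorithm 1 keeps $P\preceq I_t$, and all its insertions are admissible. There are at most $F/(3w)$ replays, and $D\le2F+kw$. After each round, $\|Z(I_t-P_t)Z^T\|\le8w$.*

*Proof.* By induction, an insertion in round $t$ has $P+\xi\xi^T\preceq I_t$. For an arrival this follows from $P\preceq I_{t-1}$, and for a replay from $\xi\xi^T\preceq B^2$. Then (6) gives $P_+\preceq I_t$.

Consider the nonnegative quantity $\operatorname{Tr}Z(I_t-P)Z^T$, which starts at zero. An arrival increases it by $\|\delta\|^2$. A replay has $\|Z\xi\|^2\ge7w-w$, so it decreases the quantity by $\|Z\xi\|^2-\|\delta\|^2\ge3w$. This bounds the number of replays. Each replay discards at most $3w$, so Lemma 4 gives $D\le2F+kw$.

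When the loop stops, $\|ZB^2Z^T\|=\lambda_{\max}(B(G-W)B)\le8w$. ∎

For each insertion define the nonnegative numbers

$$\mathrm{in}=2\xi^TWPW\xi+(\xi^TW\xi)^2,\qquad\mathrm{out}=2r^TWP_+Wr+(r^TWr)^2.$$

**Lemma 7** (Conservation of noise). *Over any run of consecutive admissible insertions, $\sum\mathrm{out}\le kw^2+\sum\mathrm{in}$. Each of these insertions satisfies*

$$\delta^TK\delta\le3w\|\delta\|^2+3\,\mathrm{out}.$$

*Proof.* Let $\phi(P)=\operatorname{Tr}(PWPW)=\|P^{1/2}WP^{1/2}\|_F^2$. Apply $\phi$ to both sides of $P+\xi\xi^T=P_++rr^T$. This gives

$$\phi(P)+\mathrm{in}=\phi(P_+)+\mathrm{out}.$$

Since $0\le\phi(P)\le kw^2$, the first claim follows by telescoping.

For the second claim, note that $\delta^TK\delta=\|P^{1/2}(G-W)r\|^2$. By (7),

$$\|P^{1/2}Gr\|^2=\tfrac{\tau^2}4\,v^THv\le\tfrac{\tau^2}4\le\tfrac12\|\delta\|^4+\tfrac12(r^TWr)^2 .$$

Since $P\preceq P_++rr^T$, we also have $\|P^{1/2}Wr\|^2\le r^TWP_+Wr+(r^TWr)^2$. Hence $\delta^TK\delta\le\|\delta\|^4+3\,\mathrm{out}$, and Lemma 5 finishes the proof. ∎

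Lemma 7 controls $\delta$ in directions where the state already holds much signal. The next lemma handles the other directions with two bounded potentials.

**Lemma 8.** $F\le1900\,kw+\mathcal I/w$.

*Proof.* Let $\mu=20w$. Consider the arrival of $e_t$, and put $z=Ze_t$, so that $\delta=z/c-ZTv$. For $\lambda\ge0$ we have $1\le2\lambda/\mu+\mu^2/(\lambda+\mu)^2$. Applying this to the eigenvalues of $K$ gives

$$\|\delta\|^2\le\frac2\mu\,\delta^TK\delta+\frac{2\mu^2}{c^2}\|(K+\mu I)^{-1}z\|^2+2\mu^2\|(K+\mu I)^{-1}ZTv\|^2. \tag{11}$$

We sum each term over the arrivals.

*First term.* The arrivals contribute $\mathcal I$ to $\sum\mathrm{in}$. A replay contributes at most $2\xi^TW(P+\xi\xi^T)W\xi\le2w^2$. By Lemmas 6 and 7,

$$\sum\delta^TK\delta\le3wF+3\big(kw^2+\mathcal I+\tfrac23wF\big).$$

So the first terms add up to at most $F/2+0.3\,kw+0.3\,\mathcal I/w$.

*Second term.* Let $\Sigma=ZI_{t-1}Z^T+\mu I$. By Lemma 6, $0\preceq\Sigma-(K+\mu I)\preceq8wI$. Hence $\|(K+\mu I)^{-1}z\|\le1.4\,\|\Sigma^{-1}z\|$.

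The vector $z$ is the image of $(H^{-1/2}y,\ c\delta/\sqrt\mu)$ under $[M,\sqrt\mu I]$. The squared norm of its shortest preimage is $z^T(K+\mu I)^{-1}z$. Therefore

$$1+z^T\Sigma^{-1}z\le1+y^TH^{-1}y+c^2\|\delta\|^2/\mu\le1.15\,c^2 .$$

The second term is thus at most

$$6\mu^2\,\frac{\|\Sigma^{-1}z\|^2}{1+z^T\Sigma^{-1}z}=6\mu^2\big(\operatorname{Tr}\Sigma^{-1}-\operatorname{Tr}(\Sigma+zz^T)^{-1}\big).$$

These bounds telescope to at most $6\mu k=120\,kw$.

*Third term.* We have $(K+\mu I)^{-1}ZT=M(M^TM+\mu I)^{-1}H^{1/2}$. This matrix has norm at most $1$, because $M^TM+\mu I$ dominates both $M^TM$ and $H$. By (8), the third terms add up to at most $2\mu^2k/w=800\,kw$.

Altogether $F\le F/2+921\,kw+0.3\,\mathcal I/w$. ∎

Lemmas 6 and 8 prove Theorem 2. For Gaussian noise we use three standard facts [16, 17].

- **(G1)** Let $\Gamma$ be an $a\times b$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, every unit vector $u$ satisfies $\big|\|\Gamma u\|-\sqrt a\big|\le\sqrt b+s$.
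- **(G2)** $\Pr[\chi^2_m>5m]\le e^{-m}$.
- **(G3)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

**Lemma 9.** *Let $W$ and $w$ be as in (3). For each $t$, let $0\preceq P_{t-1}\preceq I_{t-1}$ have rank at most $k$ and be determined by $\nu_1,\dots,\nu_{t-1}$. With probability at least $1-5e^{-n}$,*

$$\|W\|\le w,\qquad\mathcal I\le6kw^2,\qquad\|V^TN\|_F^2\le5kn .$$

*Proof.* The first bound is (G1) with $s=2\sqrt n$, and the third is (G2).

On the first event, $\bar NP_{t-1}\bar N^T$ has norm at most $d+w$; here $\bar N$ is zero on the dummy indices. The range of this matrix lies in that of a rank-$k$ projection $\Pi_t$ determined by the past. Thus

$$e_t^TWP_{t-1}We_t\le(d+w)\|\Pi_t\nu_t\|^2.$$

The sum $\sum_t\|\Pi_t\nu_t\|^2$ has the law $\chi^2_{kn}$, so it is at most $5kn$ except with probability $e^{-n}$.

Let $\rho_t=\|\bar Ne_t\|-\sqrt{d-k}$. On the first event, $W_{tt}^2\le4(d+w)\rho_t^2$. We have $\mathbb E\rho_t^2\le2$, and $(\sum_t\rho_t^2)^{1/2}$ is a $1$-Lipschitz function of $N$. By (G3), $\sum_t\rho_t^2\le8n$ except with probability $e^{-n}$.

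Hence $\mathcal I\le(10k+32)\,n(d+w)\le6kw^2$. ∎

To deduce Theorem 1, apply Lemma 9 to the states of Algorithm 1, setting $P_{t-1}=0$ if the leading $(t-1)\times(t-1)$ block of $W$ has norm above $w$. Then use Theorem 2 and (4).

## 4 Exact constant, linear memory and lower bounds

This section states three further results. Their proofs are in the appendix.

Algorithm 1 waits until a missed direction has energy of order $n$. When $d=o(n)$, the covariance matrix reveals such a direction at energy $o(n)$. We can then add a long artificial data point in that direction. After this, Lemma 7 shows that almost no signal is lost along it.

**Theorem 10.** *Fix $k$, and let $n\to\infty$ with $d=o(n)$. In model (1), the deterministic online Algorithm 2 outputs $y_t\in\mathbb R^k$ with $\mathrm{ERR}\le(1+o(1))kn$ with probability $1-o(1)$. Both $o(1)$ terms are uniform over all $S$ of rank at most $k$.*

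Insert needs little memory, but the search for replays uses the whole past. We replace this search by copies of Oja's iteration [14] that run on the residuals. Price and Xun [7] showed, for one principal component, that growth of the Oja iterate detects signal in adversarial order. We use a determinant version of their idea. Blocks of sizes $1,2,4,\dots$ keep the dependence on $k$ nearly linear. We count real numbers and exact operations, and treat $k\times k$ eigenproblems and the scalar equation in Insert as primitives of cost $O(k^3)$.

**Theorem 11.** *For every fixed $G$ satisfying (2), the randomized online Algorithm 3 achieves $D=O(kw\log^4n)$ with probability at least $1-1/n$. If $G=X^TX-aI$ for a known scalar $a$, it stores $O(dk)$ real numbers and performs $O\big((n+k\log^2n)(dk+k^3)\big)$ operations. In particular:*

1. *In model (1), $\mathrm{ERR}=O\big(k(n+\sqrt{nd})\log^4n\big)$ with probability $1-O(1/n)$.*
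2. *For any fixed $X$, given a positive $w\ge\sigma_{k+1}^2(X)$, with probability at least $1-1/n$,*
$$\min_{\Phi\in\mathcal O_{d,k}}\|X-\Phi Y\|_F^2\le\mathrm{OPT}_k+O(kw\log^4n).$$

The last theorem shows that Theorems 1 and 10 are optimal and that filtering cannot match them. Its first two parts use standard Bayesian arguments, which we include because we need them for this loss and for growing $k$.

**Theorem 12.** *Consider model (1). In parts 1 and 2, let $k\le n/100$, and let $Y\in\mathbb R^{k\times n}$ be computed from all of $X$ by any possibly randomized algorithm.*

1. *For some $S$, $\mathrm{ERR}\ge\frac n{n+1}(k(n-k)-1)$ with probability at least $1/2$. This holds even if $V$ is known.*
2. *For some $S$, $\mathrm{ERR}\ge k(n+\sqrt{nd})/160$ with probability at least $1/2$.*
3. *If each $\hat s_t\in\mathbb R^d$ is computed from $x_1,\dots,x_t$, then some $S$ of rank one has $\mathbb E\sum_t\|\hat s_t-s_t\|^2\ge3nd/4$.*

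We do not know the exact constant when $d$ is comparable to $n$ or larger. We also do not know whether linear memory forces any logarithmic loss.

## A Algorithms and proofs for Section 4

### A.1 Proof of Theorem 10

In this subsection constants may depend on $k$. Set

$$\gamma=\sqrt{(d+\log n)/n},\qquad\rho=\gamma^{1/(k+1)},\qquad\Lambda=n/\sqrt\rho .$$

Note that $\rho\to0$. Let $\hat C_t=\sum_{i\le t}x_ix_i^T-tI$ and $C_t=\sum_{i\le t}s_is_i^T$.

There are no dummy indices now. Instead, the algorithm adds *artificial columns* to $X$. The matrix $G$ is $X^TX$, with $d-k$ subtracted from the diagonal entries of the real columns only.

**Algorithm 2** Online denoising with the optimal constant

1. Set $j=0$, and let $T$ and $H$ be empty.
2. For $t=1,\dots,n$:
   - While $j<k$ and $\lambda_{j+1}(\hat C_t)\ge\rho^{j+1}n$:
     - Choose a unit vector $u$ in the span of the top $j+1$ eigenvectors of $\hat C_t$ that is orthogonal to the $j$ columns of $XT$.
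     - Add $\sqrt\Lambda\,u$ to $X$ at a new index $a$.
     - Append the column $\sqrt\Lambda\,e_a$ to $T$ and the diagonal entry $\Lambda$ to $H$. Increase $j$.
   - **Output** $\mathrm{Insert}(e_t)$, padded with zeros to length $k$. If $j=0$, output zero and set $r=e_t$.

Since $T^TGe_a=0$, an addition preserves $T^TGT=H^2$. We count it as an insertion with $\xi=e_a$ and $r=0$, whose $y$ is $\sqrt\Lambda$ times the new coordinate vector. Then (9) and (10) remain valid, and $P+\sum_ir_ir_i^T$ is the identity on the indices seen so far. All insertions are therefore admissible. Also $H\succeq\Lambda I$. On artificial columns we define $S=X$ and $N=0$.

*Step 1: the covariance.* With probability $1-O(1/n)$, for all $t$,

$$\tfrac12C_t-O(\gamma n)I\preceq\hat C_t\preceq\tfrac32C_t+O(\gamma n)I. \tag{12}$$

To see this, let $S_t$ and $N_t$ hold the first $t$ real columns, and let $\Pi$ project on the row space of $S_t$. By (G1) and a union bound, $\|N_tN_t^T-tI\|$ and $\|N_t\Pi\|^2$ are both $O(\gamma n)$. For a unit vector $u$, the cross term satisfies $2|u^TS_tN_t^Tu|\le\frac12u^TC_tu+2\|N_t\Pi\|^2$.

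We assume (12) and the conclusions of Lemma 9. That lemma applies because the block of $P$ on the real indices, just before $\mathrm{Insert}(e_t)$, does not depend on $\nu_t$. We extend the matrix $W$ of (3) by zeros on the artificial indices.

*Step 2: stages.* Stage $j$ consists of the arrivals inserted while $T$ has $j$ columns. Consider a nonempty stage ending at time $t_j$, and restrict all matrices to the columns present at that time. Let $\Pi_j\preceq VV^T$ project on $j$ top eigenvectors of $C_{t_j}$, and let $\Pi_j^\perp=I-\Pi_j$.

We have $\lambda_{j+1}(C_{t_j})=O(\rho^{j+1}n)$. For $j<k$ this follows from the loop condition and (12), and for $j=k$ there is no signal outside $\Pi_j$. Each artificial direction $u$ chosen so far, say at time $t$, satisfies

$$\rho^jn\,uu^T\preceq\hat C_t+O(\gamma n)I\preceq\tfrac32C_{t_j}+O(\gamma n)I.$$

Compressing by $\Pi_j^\perp$ and using $\gamma\le\rho^{j+1}$ gives $\|\Pi_j^\perp u\|^2=O(\rho)$. Adding the real and artificial columns,

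$$\|\Pi_j^\perp S\|_F^2=O(\rho n+\rho\Lambda)=O(\sqrt\rho\,n). \tag{13}$$

*Step 3: the loss within a stage.* Let $j\ge1$. Write $G=Z^TZ+W'$, where $Z$ is $\Pi_jX$ expressed in $j$ orthonormal coordinates. We have $\Pi_j^\perp X=\bar N+E$ with

$$E=\Pi_j^\perp S+(VV^T-\Pi_j)N.$$

Both $\|E\|_F^2$ and $\|\bar N\|^2$ are $O(n)$, so $\|W'-W\|_F=O(n)$. Hence $\|W'\|=O(n)$. Moreover, the sum of $\mathrm{in}$ over the stage, computed with $W'$, is $O(\mathcal I+\|W'-W\|_F^2)=O(n^2)$.

Apply Lemmas 4, 5 and 7 with $j$ in place of $k$ and with noise bound $O(n)$. The eigenvalues of $K$ are those of $H-\hat W$, so they are at least $\Lambda-O(n)$. Lemma 7 gives

$$\sum_{\text{stage }j}\|\Pi_jXr_i\|^2=O(n^2/\Lambda)=O(\sqrt\rho\,n). \tag{14}$$

For the last stage, Lemma 4 gives an isometry $\Phi$ with

$$\|\Pi_jXTH^{-1/2}-\Phi H^{1/2}\|_F^2=O(\sqrt\rho\,n). \tag{15}$$

Both bounds are trivial for $j=0$. If the last stage has $j<k$, then $\Phi$ can be extended to $k$ columns without changing $\Phi Y$.

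*Step 4: conclusion.* Apply (10) with $A=S$. Its left side is at least $\mathrm{ERR}$. In each term on the right, substitute

$$S=-\Pi_jN+\Pi_jX+\Pi_j^\perp S,$$

where $j$ is the stage of that residual, or the last stage for the final term. The squared norms of the first parts add up to at most

$$\sum_i\|V^TNr_i\|^2+\|V^TNP^{1/2}\|_F^2=\|V^TN\|_F^2.$$

The second parts, together with $\Phi H^{1/2}$, are bounded by (14) and (15). The third parts are bounded by (13), since $P+\sum_ir_ir_i^T\preceq I$. The triangle inequality gives

$$\sqrt{\mathrm{ERR}}\le\|V^TN\|_F+O(\rho^{1/4}\sqrt n).$$

Finally, $\|V^TN\|_F^2$ has the law $\chi^2_{kn}$, so it is $(1+o(1))kn$ with probability $1-o(1)$. ∎

### A.2 Proof of Theorem 11

We return to model (2) with dummy indices. At any moment, let $R=[r_1,\dots,r_m]$ and $U=[v_1,\dots,v_m]$ collect the vectors of all arrivals and replays so far. Let $L$ be the lower triangular matrix with $L+L^T=R^TGR$. Summing the second identity of (6) and using (7) gives

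$$H^{-1}T^TGR=UL. \tag{16}$$

Set $\eta=1/(400\,w\log_2n)$. For an interval $J$ of insertion numbers, let $L_J$ be the corresponding principal block and let $\mathcal A_J=(I-\eta L_J)^{-1}$.

There is one *scout* for each power of two $p\le k$. Let $q\le2\log_2n$ be the number of scouts. Suppose scout $p$ has seen the residuals in $J$ since its last restart. It then represents the $|J|\times p$ matrix

$$Q=\mathcal A_J\Omega,$$

where $\Omega$ gains a row with each residual. When a residual $r$ appears, with new row $\omega^T$ of $\Omega$, the new row $f^T$ of $Q$ is given by

$$(1-\eta\tau/2)f=\omega+\eta(R_JQ)^TGr. \tag{17}$$

The rows of $\Omega$ are independent standard Gaussian vectors, except that they are zero while this scout is being drained. The scout is *ready* if $\sigma_p(Q)\ge2\sqrt p\,\|\Omega\|_F$.

**Algorithm 3** Online denoising in linear memory

1. Initialize $T$ and $H$ as in Algorithm 1. Every insertion passes its residual to all scouts.
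2. For $t=1,\dots,n$:
   - **Output** $\mathrm{Insert}(e_t)$.
   - Test all scouts. If any is ready, let $p$ be the largest ready one, and:
     - *Drain* it. Repeat $p$ times: choose a unit vector $\alpha$ in the range of its current $Q$ that is orthogonal to the earlier choices in this drain, and call $\mathrm{Insert}(R\alpha/\sqrt{2q})$.
     - Restart all scouts of size at most $p$.

Vectors are padded with zeros where needed. Discarding a scout once its randomness has been used follows the idea of sketch switching [15].

**Lemma 13.** *All insertions are admissible, and $\|R\|^2\le2$. There are at most $9qk/(\eta w)+4k=O(k\log^2n)$ replays.*

*Proof.* The vectors $\alpha$ chosen for one value of $p$ are orthonormal, because different lifetimes of a scout have disjoint supports. Hence the replayed vectors, including one about to be inserted, satisfy $\sum\xi\xi^T\preceq\frac12RR^T$. By (9), each insertion in round $t$ has $P+\xi\xi^T\preceq I_t-\frac12RR^T$, and $P+\frac12RR^T\preceq I$ always holds. This proves the first two claims.

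Consider a replay. Write $\alpha=Qu$ and $\beta=\Omega u$. Appending rows does not decrease $\sigma_p(Q)$, so $\|\beta\|\le1/(2\sqrt p)$. By the definition of $Q$,

$$\eta L\alpha=\alpha-\beta.$$

Thus $g=\alpha^TL\alpha/q\ge1/(2q\eta)\ge100w$, and $\|y\|^2=g-\tau\ge1/(4q\eta)\ge w$. By (16),

$$y=H^{-1}b+\frac{\tau c}2v=\frac{U(\alpha-\beta)}{\eta\sqrt{2q}}+\frac{\tau c}2v .$$

Use $|\tau|\le2w$ and $c^2\le2\|y\|^2/w$, take squared norms, and divide by $\|y\|^2$. This gives

$$1\le\frac4\eta\|U(\alpha-\beta)\|^2+4w\|v\|^2. \tag{18}$$

For one value of $p$, the matrix with columns $\beta$ is block diagonal, with blocks of Frobenius norm at most $1/2$. So the matrix with columns $\alpha-\beta$ has norm at most $3/2$. Sum (18) over all replays and use $\|U\|_F^2\le k/w$, which is (8). ∎

It follows that $m\le7205\,n^3$. By Lemma 5, the entries of $R^TGR$ are at most $4w$ in absolute value, so those of $\eta L$ are at most $1/100$. Define

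$$\psi_p(J)=\sum_{i\le p}\log\max\{1,\sigma_i(\mathcal A_J)\}.$$

**Lemma 14** (Discarded signal forces growth). *At the end of the stream, $\eta\|ZR\|_F^2\le4\psi_k([m])+O(k\log n)$.*

*Proof.* Put $\Delta=ZR$. Write $\eta L=A+E$, where $A$ and $E$ are lower triangular, $A+A^T=\eta\Delta^T\Delta$ and $E+E^T=\eta R^TWR$. Let $s=\operatorname{Tr}A=\eta\|\Delta\|_F^2/2$.

By repeated halving, the strictly lower part of an $m\times m$ matrix is a sum of $\lceil\log_2m\rceil$ matrices, each made of blocks with disjoint rows and columns. Each has norm at most that of the original matrix (see [19]). Hence $\|E\|\le2\eta w(\log_2m+2)\le1/10$.

By Sylvester's determinant identity,

$$\det(I_k+\eta\Delta\mathcal A_{[m]}\Delta^T)=\frac{\det(I+A^T-E)}{\det(I-A-E)}. \tag{19}$$

The matrix in the denominator is triangular with positive diagonal. Its determinant is at most $e^{-s/1.1}\det(I-E)$.

For the numerator, let $B=I-(I+A^T)^{-1}$ and $E'=E(I-E)^{-1}$. Then $B$ is upper triangular, $E'$ is lower triangular, $\|E'\|\le1/9$, and

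$$I+A^T-E=(I+A^T)(I+BE')(I-E).$$

Since $A+A^T\succeq0$, we have $\|I-B\|\le1$, that is, $B^TB\preceq B+B^T$. The diagonal of $B$ is nonnegative with sum at most $s$. So $B+B^T\succeq0$ has trace at most $2s$, and $\|B\|_F^2\le2s$. By triangularity,

$$|\operatorname{Tr}BE'|=\Big|\operatorname{Tr}\big((B+B^T)E'\big)-\sum_iB_{ii}E'_{ii}\Big|\le s/3.$$

As $\|BE'\|\le1/2$, the power series of the logarithm gives

$$\log\det(I+BE')\ge\operatorname{Tr}BE'-\|BE'\|_F^2\ge-0.36\,s.$$

Also $\det(I+A^T)\ge1$. The logarithm of (19) is therefore at least $s/2$.

On the other hand, $\eta\|\Delta\|^2\le m$. So the $i$-th singular value of $I_k+\eta\Delta\mathcal A_{[m]}\Delta^T$ is at most $1+m\,\sigma_i(\mathcal A_{[m]})$. The logarithm of (19) is thus at most $\psi_k([m])+k\log(1+m)$. ∎

**Lemma 15** (Growth is detected). *With probability at least $1-1/n$, whenever scout $p$ is tested with interval $J$ and is not ready, $\sigma_p(\mathcal A_J)\le n^{O(1)}$.*

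*Proof.* Sample the Gaussian rows in advance, separately for each size and starting round. Fix a size $p$, a starting round and a test round. There are at most $n^3$ such triples.

Consider the modified run in which this one instance of the scout is never declared ready. It agrees with the true run up to every test at which the instance is still alive. It obeys Lemma 13, and it is independent of the instance's $\Omega$.

Condition on the modified run. Projecting on the top $p$ singular vectors of $\mathcal A_J$ gives $\sigma_p(\mathcal A_J\Omega)\ge\sigma_p(\mathcal A_J)\,\sigma_p(\Omega')$, where $\Omega'$ is a $p\times p$ standard Gaussian matrix. If $\sigma_p(\Omega')\le\epsilon$, then some column of $\Omega'$ is within $\epsilon\sqrt p$ of the span of the others. This has probability at most $\epsilon p^{3/2}$.

Together with Markov's inequality for $\|\Omega\|_F^2$, this shows that $2\sqrt p\,\|\Omega\|_F/\sigma_p(\Omega')\le n^{O(1)}$ except with probability $n^{-4}$. A union bound finishes the proof. ∎

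**Lemma 16.** *On the event of Lemma 15, $\psi_k([m])=O\big((k+m-n)\log n\big)$.*

*Proof.* We first record two inequalities. For consecutive intervals $J$ and $J'$,

$$\psi_p(J\cup J')\le\psi_p(J)+\psi_p(J')+O(p\log n),\qquad\psi_p(J)=O(|J|\log n). \tag{20}$$

For the first, factor

$$\mathcal A_{J\cup J'}=\begin{pmatrix}I&0\\0&\mathcal A_{J'}\end{pmatrix}\begin{pmatrix}I&0\\\eta L_{J'J}&I\end{pmatrix}\begin{pmatrix}\mathcal A_J&0\\0&I\end{pmatrix}.$$

The middle factor has norm at most $1+m$, and products of top singular values are submultiplicative. The second inequality holds because $\det\mathcal A_J\le2^{|J|}$ and all singular values of $\mathcal A_J$ are at least $1/(1+m)$.

A *$p$-epoch* runs from a start of scout $p$ until just before the next drain of size at least $p$, or until the end of the stream. Let $n_p$ be the number of $p$-epochs, and let $a_p=\sum\psi_{2p}(J)$ over these epochs.

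Consider a $p$-epoch $J$. Let $J^\circ$ be its prefix up to the last test at which scout $p$ was not ready, or empty if there was none. After $J^\circ$ come at most one smaller drain and one arrival, so at most $p$ insertions. By triangularity and Lemma 15,

$$\sigma_{2p}(\mathcal A_J)\le\sigma_p(\mathcal A_{J^\circ})\le n^{O(1)}.$$

Hence $\psi_{4p}(J)\le\psi_{2p}(J)+O(p\log n)$. For $p=1$, Lemma 15 and (20) also give $a_1=O(n_1\log n)$.

Each $2p$-epoch consists of $p$-epochs separated by drains of size $p$. By (20),

$$a_{2p}\le a_p+O(p\,n_p\log n).$$

For the largest size $p$, regard the whole run as one $2p$-epoch. We obtain $\psi_k([m])=O(\log n)\sum_pp\,n_p$. A drain of size $p'$ adds one epoch at each size $p\le p'$, and these sizes sum to less than $2p'$. The sizes of all drains sum to $m-n$. So $\sum_pp\,n_p\le2k+2(m-n)$. ∎

*Proof of Theorem 11.* Lemmas 13–16 give $\|ZR\|_F^2=O(k\log^3n/\eta)=O(kw\log^4n)$. Lemma 4 gives the same bound for $D$.

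Now let $G=X^TX-aI$, with $X$ zero on the dummy indices. The algorithm holds $O(k)$ vectors of length $k+n$, namely the columns of $T$ and of the matrices $R_JQ$. For each such vector $u$ we store only $Xu\in\mathbb R^d$. We also store the table of all products $u^TGu'$.

When $x_t$ arrives, the held vectors vanish at index $t$. So the new table entries are $u^TGe_t=\langle Xu,x_t\rangle$ and $G_{tt}=\|x_t\|^2-a$. Insert and (17) use only this table, and they add multiples of $\xi$ or $r$ to the held vectors. Tests and drains need only $Q^TQ$, $\|\Omega\|_F$, and $\alpha^TQ$ for the choices $\alpha$ of the current drain. The memory is thus $O(dk)$, and each insertion costs $O(dk+k^3)$ operations.

Part 1 follows from (4) and Lemma 9. For part 2, take $G=X^TX$ and $Z=V^TX$, where $V$ holds the top $k$ left singular vectors of $X$. Then $\|W\|=\sigma_{k+1}^2(X)$ and $\|X-VOY\|_F^2=\mathrm{OPT}_k+\|Z-OY\|_F^2$. ∎

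### A.3 Proof of Theorem 12

In each part we draw $S$ at random, and a fixed $S$ then exists by averaging. In parts 1 and 2, let $\Pi$ be a rank-$k$ projection in $\mathbb R^n$ whose range contains the rows of $Y$. Then $\mathrm{ERR}\ge\|S(I-\Pi)\|_F^2$.

*Part 1.* Fix $V$, and let $S=VA$ with independent $\mathcal N(0,n)$ entries in $A$. Given $X$, these entries are independent Gaussians of variance $n/(n+1)$. So $\|S(I-\Pi)\|_F^2$ is $n/(n+1)$ times a noncentral $\chi^2$ variable with $k(n-k)$ degrees of freedom. Its median is at least that of the central variable, which exceeds $k(n-k)-1$.

*Part 2.* For $d\le n$ this follows from part 1, so let $d>n$. Put $\theta=\frac1{10}\sqrt{n/d}$ and

$$S=\sqrt\theta\sum_{i\le k}\gamma_iu_i^T.$$

Here the $\gamma_i\in\mathbb R^d$ are standard Gaussian, the $u_i$ are uniform in $\{\pm n^{-1/2}\}^n$, and all are independent.

Given $u_i$, the rows of $\sqrt\theta\,\gamma_iu_i^T+N$ are independent with law $\mathcal N(0,I+\theta u_iu_i^T)$. The matrix $X$ is obtained from this one by adding independent terms. Comparing with $\mathcal N(0,I)$ bounds the mutual information:

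$$I(u_i;\Pi)\le\tfrac d2\big(\theta-\log(1+\theta)\big)\le n/400.$$

For a fixed $\Pi$ and a standard Gaussian vector $h$,

$$\mathbb E\,e^{n\|\Pi u_i\|^2/4}=\mathbb E\,e^{\sqrt{n/2}\,\langle\Pi h,u_i\rangle}\le\mathbb E\,e^{\|\Pi h\|^2/4}=2^{k/2}.$$

The variational formula for relative entropy now gives, under the joint law of $u_i$ and $\Pi$,

$$\mathbb E\|\Pi u_i\|^2\le\frac4n\Big(\frac n{400}+\frac k2\log2\Big)\le0.024 .$$

By Markov's inequality, $\sum_i\|(I-\Pi)u_i\|^2\ge k/2$ with probability at least $0.95$. By (G1), the smallest singular value of $[\gamma_1,\dots,\gamma_k]$ is at least $\sqrt d/2$ with probability at least $1-2e^{-8}$. On both events,

$$\mathrm{ERR}\ge\theta\cdot\frac d4\cdot\frac k2=\frac{k\sqrt{nd}}{80}\ge\frac{k(n+\sqrt{nd})}{160}.$$

*Part 3.* Let $s_t=2^tu$, where $u\in\mathbb R^d$ is standard Gaussian. Given $x_1,\dots,x_t$, each coordinate of $s_t$ has variance

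$$\frac{4^t}{1+4+\dots+4^t}\ge\frac34 .$$

Summing over coordinates and over $t$ gives $3nd/4$. ∎
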